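# SHARP SEPARATIONS BETWEEN EXACT PENALTY FORMULATIONS OF BILEVEL PROGRAMMING PROBLEMS WITH A CONVEX LOWER LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bilevel program with a convex lower level can be penalized by a root of the complementarity term, of the gap function, or of the value function gap. Ye, Zhu, and Zhu showed that exactness of either of the last two implies exactness of the first. We determine how badly the converse can fail, for global solutions of problems with a compact feasible region, Slater's condition, Lipschitz lower level gradients, and an objective that is Lipschitz in the lower level variable. The order of a penalty term is the infimum of those $p$ for which its $p$th root is exact. Numbers $0<\alpha\le\beta\le\gamma<\infty$ are the three orders of some problem if and only if $\gamma\le\beta+\min\{1,\beta\}$. If the linearized constraints must define uniformly bounded polyhedra, the condition becomes $\gamma\le\alpha+\min\{1,\alpha\}$. We also construct lower level problems in $2k$ variables, with jointly convex quadratic data and upper level decisions on a curve, for which the square root of the complementarity term is a uniform parametric error bound while the other two terms have order $2^{k+1}$ for a linear objective. In contrast, for jointly convex polynomial data of degree $D$ and unique lower level solutions, a uniform error bound with the $p$th root of the complementarity term, $p\ge1$, implies one with the $Dp$th root of the value function gap. The factor $D$ is best possible for every even $D$.

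**Key words.** bilevel programming, exact penalty functions, uniform parametric error bounds, gap function, value function, complementarity, convex polynomials

**AMS subject classifications.** 90C31, 90C33, 49J52

## 1. Introduction.

Let $X\subset R^n$, let $c:X\times R^m\to R^d$, and put $U(x)=\{y\in R^m: c(x,y)\le0\}$. The *generalized bilevel programming problem* is

$$\text{GBLP}\qquad \text{minimize } f(x,y)\quad\text{subject to } x\in X,\ y\in S(x),$$

where

$$S(x)=\{y\in U(x):\langle F(x,y),y-z\rangle\le0\ \ \forall z\in U(x)\}.$$

We take the components of $c$ to be convex in $y$. By the *convex case* we mean that $F=\nabla_yg$ for a function $g$ that is convex in $y$. Then $S(x)$ is the set of minimizers of $g(x,\cdot)$ on $U(x)$, and $V(x)$ denotes the minimum value.

Three functions on $\mathrm{Gr}\,U=\{(x,y):x\in X,\ y\in U(x)\}$ measure the violation of the constraint $y\in S(x)$. They are the *complementarity term*, the *gap function*, and, in the convex case, the *value function gap*:

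$$
\begin{aligned}
K(x,y)&=\min\{-\langle u,c(x,y)\rangle: u\ge0,\ F(x,y)+\nabla_yc(x,y)^Tu=0\},\\
G(x,y)&=\sup\{\langle F(x,y),y-z\rangle:z\in U(x)\},\\
W(x,y)&=g(x,y)-V(x).
\end{aligned}\tag{1}
$$

The minimum over an empty set is $+\infty$. Each $r\in\{K,G,W\}$ and each $p>0$ give a penalized problem

$$\text{minimize } f(x,y)+\mu\,r(x,y)^{1/p}\quad\text{subject to }(x,y)\in\mathrm{Gr}\,U. \tag{2}$$

For $r=K$ this is the Karush–Kuhn–Tucker (KKT) formulation in which $u$ is a variable, the stationarity equation remains a constraint, and only complementarity is penalized.

Luo et al. [9] proved that some root of the complementarity term is exact for subanalytic data on a compact set, and that the square root suffices for affine data. Marcotte and Zhu [10] studied the gap penalty, and Ye and Zhu [17] introduced partial calmness for the value function formulation. Ye, Zhu, and Zhu [18] treated all three by means of uniform parametric error bounds. They proved that $W\le G\le K$, concluded that exactness of $W$ or $G$ carries over to $K$, and remarked that the converse need not hold [18, Remark 6.3]. Further failures of exactness for $W$ appear in [6, 11], and the KKT and value function formulations are compared theoretically and numerically in [19]. To our knowledge, it has not been determined how far apart the admissible roots of the three functions can be.

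Three earlier quantitative results bear on this question. The inequality $G^2\le CW$, familiar from Frank–Wolfe methods [8], shows that $p$ at most doubles in passing from $G$ to $W$. For a single convex function, the order of growth exceeds the order of subregularity of the subdifferential by one; see [4, 12]. Finally, chains of powers produce exponentially small exponents in error bounds for convex inequalities [2, 15] and ill-behaved bilevel problems [1].

We answer the question under the compactness, Slater, and Lipschitz assumptions stated in section 2. First, we find all triples of finite positive orders that $K$, $G$, and $W$ can have in the convex case (Theorem 3.2). If the linearized constraints define uniformly bounded polyhedra, exactness of $K^{1/p}$ implies exactness of $W^{1/(p+1)}$, and for $p\ge1$ nothing better is true. Without this boundedness, the order of $K$ gives no upper bound on the other two.

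Second, we show that the separation can be exponential for jointly convex quadratic data, with $X$ a curve defined by quadratic equations (Theorem 4.1). In our example $\sqrt K$ is exact for *every* Lipschitz objective, whereas one linear objective requires the $2^{k+1}$th root of $G$ or $W$. Adding bounds on the variables that are never active destroys almost all of this advantage.

Third, we show that such an example needs both infinitely many upper level decisions and nonunique lower level solutions. If either is missing and the data are jointly convex polynomials of degree $D$, a uniform error bound $K^{1/p}$ with $p\ge1$ yields the uniform error bound $W^{1/(Dp)}$, in every dimension (Theorem 5.1).

Section 2 defines the orders, and sections 3–5 prove these results in turn. Only global solutions are considered; see [20] for local minimizers of the gap penalty.

## 2. Orders of error bounds and exact penalties.

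The following assumptions are in force throughout.

* **(A1)** $X$ is nonempty, $\mathrm{Gr}\,U$ is compact, and for each $x\in X$ there is $\hat y$ with $c(x,\hat y)<0$.
* **(A2)** Each $c_i$, and $g$ in the convex case, is convex and differentiable in $y$. These functions and their gradients in $y$ are continuous on $X\times R^m$. The gradients are Lipschitz in $y$ on bounded sets, uniformly in $x$. The map $F$ is continuous.
* **(A3)** On $\mathrm{Gr}\,U$, the function $f$ is continuous and is Lipschitz in $y$ uniformly in $x$.

By compactness, the points in (A1) can be chosen with $c_i(x,\hat y)\le-\sigma$ for all $i$, where $\sigma>0$ is independent of $x$. Each $S(x)$ is nonempty, since a continuous variational inequality on a nonempty compact convex set has a solution [7]. Strictly feasible points are dense in $U(x)$ and remain feasible for nearby $x$, so $\mathrm{Gr}\,S$ is closed. Thus GBLP attains its optimal value $f^*$.

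The letter $C$ denotes positive constants independent of $(x,y)$. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$, and $a_+=\max\{a,0\}$.

DEFINITION 2.1. *Let $r\in\{K,G,W\}$ and $p>0$. As in* [18], *$r^{1/p}$ is a* uniform parametric error bound *if*

$$d_{S(x)}(y)^p\le C\,r(x,y)\qquad\forall(x,y)\in\mathrm{Gr}\,U.$$

*It is* exact *if* (2) *and* GBLP *have the same global solutions for all large $\mu$. The* error bound order *$E_r$ and the* penalty order *$N_r$ are the infima of the numbers $p$ with these respective properties.*

Let

$$P(x,y)=\{z\in R^m:c(x,y)+\nabla_yc(x,y)(z-y)\le0\}.$$

This polyhedron contains $U(x)$, and linear programming duality gives

$$K(x,y)=\sup\{\langle F(x,y),y-z\rangle:z\in P(x,y)\}. \tag{3}$$

The next proposition restates basic facts from [18] in this notation.

PROPOSITION 2.2.

(1) *One has $0\le G\le K$, and $0\le W\le G$ in the convex case. Each function vanishes precisely on $\mathrm{Gr}\,S$.*

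(2) *The term $r^{1/p}$ is exact if and only if $(f^*-f)_+^p\le Cr$ on $\mathrm{Gr}\,U$ for some $C$.*

(3) *Every uniform parametric error bound $r^{1/p}$ is exact. In particular, $N_r\le E_r$.*

*Proof.* The inequalities in (1) follow from convexity and formula (3). A zero of $W$ or $G$ lies in $\mathrm{Gr}\,S$, and at a point of $\mathrm{Gr}\,S$ Slater's condition supplies a KKT multiplier, so that $K=0$.

If the inequality in (2) holds and $\mu>C^{1/p}$, the penalized objective exceeds $f^*$ off $\mathrm{Gr}\,S$ and equals $f$ on it. Conversely, exactness makes $f^*$ the optimal value of the penalized problem, which gives the inequality. Part (3) follows from $(f^*-f(x,y))_+\le Cd_{S(x)}(y)$. □

Hence $N_K\le N_G\le N_W$ and $E_K\le E_G\le E_W$ in the convex case. Some results will use one further condition.

* **(B)** The polyhedra $P(x,y)$, $(x,y)\in\mathrm{Gr}\,U$, lie in a fixed bounded set.

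Condition (B) holds if $c$ is affine in $y$, or if the constraints include constant upper and lower bounds on each $y_j$.

## 3. Relationships between the three orders.

We begin with the restrictions that the orders must satisfy. Part (1) below extends the Frank–Wolfe inequality to $K$. Part (2) uses a proximal form of the perturbation argument of Brøndsted and Rockafellar [3], in the spirit of the growth results in [4, 12].

PROPOSITION 3.1. *Let $H=G$, or let $H=K$ and assume* (B). *Let $r=G$, or let $r=W$ in the convex case.*

(1) *One has $H^2\le Cr$ on $\mathrm{Gr}\,U$.*

(2) *Suppose that each $F(x,\cdot)$ is monotone on $U(x)$. Let $\phi$ be $d_{S(x)}(y)$ or $(f^*-f)_+$. If $\phi^p\le CH$ on $\mathrm{Gr}\,U$, then $\phi^{p+1}\le C'r$ on $\mathrm{Gr}\,U$ for some $C'$.*

*Proof.* Put $Q(x,y)=U(x)$ if $H=G$ and $Q(x,y)=P(x,y)$ if $H=K$. These sets are compact, convex, and uniformly bounded. Moreover, $H(x,y)$ is the maximum of $\langle F(x,y),y-z\rangle$ over $z\in Q(x,y)$.

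(1) Let $z$ attain this maximum, and let $z_t=y+t(z-y)$ for $0\le t\le1$. Since $z_t\in P(x,y)$, (A2) gives $c_i(x,z_t)\le C_0t^2$. Moving $z_t$ toward $\hat y$ by the fraction $C_0t^2/(\sigma+C_0t^2)$ produces $z_t'\in U(x)$ with $\|z_t'-z_t\|\le Ct^2$. Therefore $\langle F(x,y),y-z_t'\rangle$, and in the convex case also $g(x,y)-g(x,z_t')$, is at least $tH(x,y)-C_1t^2$. Enlarge $C_1$ so that $H\le2C_1$, and take $t=H(x,y)/(2C_1)$. This gives $r\ge H^2/(4C_1)$.

(2) Let $L>0$ be a uniform Lipschitz constant of $\phi$ in $y$. Fix $(x,y)$ with $\Delta=\phi(x,y)>0$. Then $\epsilon=r(x,y)>0$. Set $\lambda=4L^2\epsilon/\Delta^2$, and let $y'\in U(x)$ solve the variational inequality for the map $z\mapsto F(x,z)+\lambda(z-y)$. With $e=\lambda(y'-y)$, this means

$$\langle F(x,y')+e,z-y'\rangle\ge0\qquad\forall z\in U(x). \tag{4}$$

Taking $z=y$, we obtain

$$\lambda\|y'-y\|^2\le\langle F(x,y'),y-y'\rangle\le\epsilon .$$

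The second inequality follows from monotonicity if $r=G$ and from convexity of $g$ if $r=W$. Thus $\|y'-y\|\le\Delta/(2L)$, so that $\phi(x,y')\ge\Delta/2$ and $\|e\|\le2L\epsilon/\Delta$.

By Slater's condition, (4) has a multiplier $u\ge0$ with $F(x,y')+e=-\nabla_yc(x,y')^Tu$ and $\langle u,c(x,y')\rangle=0$. Hence (4) holds for all $z\in P(x,y')$, and in particular on $Q(x,y')$. It follows that $H(x,y')\le C\|e\|$. Consequently $(\Delta/2)^p\le C\epsilon/\Delta$. □

In the convex case there are no other restrictions.

THEOREM 3.2. *Let $0<\alpha\le\beta\le\gamma<\infty$, and consider problems in the convex case satisfying* (A1)–(A3).

(1) *Some problem satisfying* (B) *has $(N_K,N_G,N_W)=(\alpha,\beta,\gamma)$ if and only if $\gamma\le\alpha+\min\{1,\alpha\}$.*

(2) *Some problem, not necessarily satisfying* (B), *has these orders if and only if $\gamma\le\beta+\min\{1,\beta\}$.*

*If $\alpha\ge1$, both statements also hold for $(E_K,E_G,E_W)$. All these triples occur with $X=[0,1]$ and $m\le4$.*

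*Proof.* Necessity follows from Proposition 3.1 with $r=W$.

For sufficiency in (1), suppose first that $1\le\alpha\le\beta\le\gamma\le\alpha+1$. Let $X=[0,1]$ and $y\in R^2$, and write $\xi=(y_1)_+$. Define

$$l_1(x,y_1)=0,\qquad l_2(x,y_1)=x^{\gamma-1}y_1,\qquad l_3(x,y_1)=y_1-x,$$

with $x^0=1$. The lower level problem is

$$
\begin{aligned}
\min\ \ &y_2+\xi^{\beta+1}\\
\text{s.t. }\ &\xi^{\alpha+1}+l_j(x,y_1)\le y_2,\quad j=1,2,3,\\
&-1\le y_1\le1,\quad y_2\le2 .
\end{aligned}\tag{5}
$$

Assumptions (A1) and (A2) hold, with Slater point $(0,1)$. We have $S(x)=[-1,0]\times\{0\}$ and $V(x)=0$, so $d_{S(x)}(y)\asymp\xi+y_2$. Using $l_2$ when $x\ge\xi/2$ and $l_3$ otherwise, we find that $y_2\ge(\xi/2)^\gamma$ on $\mathrm{Gr}\,U$.

The polyhedron $P(x,y)$ is given by $-1\le z_1\le1$ and

$$\xi^{\alpha+1}+(\alpha+1)\xi^\alpha(z_1-y_1)+\max_jl_j(x,z_1)\le z_2\le2 .$$

Thus (B) holds. Both components of $F$ are nonnegative, and the lower bounds on $z_2$ in $U(x)$ and in $P(x,y)$ are nondecreasing in $z_1$. The suprema defining $G$ and $K$ are therefore attained at $z_1=-1$, which gives

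$$G=y_2+(\beta+1)\xi^\beta(1+\xi),\qquad K=G+(\alpha+1)\xi^\alpha+\alpha\xi^{\alpha+1}.$$

Since $W=y_2+\xi^{\beta+1}$ and $\xi^{\beta+1}\le\xi^\gamma\le2^\gamma y_2$, we obtain

$$K\asymp y_2+\xi^\alpha,\qquad G\asymp y_2+\xi^\beta,\qquad W\asymp y_2+\xi^\gamma .$$

Hence $K^{1/\alpha}$, $G^{1/\beta}$, and $W^{1/\gamma}$ are uniform parametric error bounds.

Take $f=-\xi$, so that $(f^*-f)_+=\xi$. At the points of $\mathrm{Gr}\,U$ with $x=y_1=\xi$ and $y_2=\xi^{\alpha+1}+\xi^\gamma\le2\xi^\gamma$, we have $K\asymp\xi^\alpha$, $G\asymp\xi^\beta$, and $W\asymp\xi^\gamma$. Letting $\xi\downarrow0$ shows that both triples of orders equal $(\alpha,\beta,\gamma)$.

If $\alpha<1$ and $\gamma\le2\alpha$, use (5) for the triple $(1,\beta/\alpha,\gamma/\alpha)$, and take $f=-\xi^{1/\alpha}$. This change of objective multiplies each penalty order by $\alpha$, and (1) is proved.

For (2), take the problem just constructed for $(\beta,\beta,\gamma)$ and replace the two bounds on $y_1$ by the constraint $y_1^2\le1$. This does not change $U$, $G$, or $W$. If $y_1>0$, however, $z_1$ can now tend to $-\infty$ in (3), so $K=+\infty$. If $y_1\le0$, then $(f^*-f)_+=0$ and $d_{S(x)}(y)=y_2\le K$. The modified problem thus has $N_K=0$ and $E_K\le1$.

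Combine it with the problem for $(\alpha,\alpha,\alpha)$, using separate lower level variables and adding the objectives at each level. The functions $K$, $G$, $W$, $(f^*-f)_+$, and $d_{S(x)}(y)^2$ all add. Either block can be placed at a lower level solution, so each order of the combined problem is the larger of the corresponding orders of the blocks. The resulting triple is $(\alpha,\beta,\gamma)$. □

Without monotonicity, the doubling allowed by Proposition 3.1(1) occurs at every order $\alpha\ge1$.

*Example* 3.3. Let $X$ be a point, and let the constraints be $y_1^2\le y_2\le1$ and $-1\le y_1\le1$. Put

$$F(y)=(y_1|y_1|^{\alpha-1}-2y_1,\ 1),\qquad f=-y_1.$$

Condition (B) holds. Maximizing over $U$ and over $P$ gives

$$G=y_2-y_1^2+\tfrac14|y_1|^{2\alpha},\qquad K=y_2-y_1^2+|y_1|^\alpha+|y_1|^{\alpha+1}.$$

Thus $S=\{0\}$, $N_K=E_K=\alpha$, and $N_G=E_G=2\alpha$.

## 4. An exponential separation for quadratic lower level problems.

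The lower level functions in section 3 are neither polynomial nor jointly convex in general. We now give a large separation in which all of them are convex quadratic functions of $(x,y)$.

Fix $k\ge2$, and let

$$X=\{x\in R^{k+1}:0\le x_1\le1,\ x_{i+1}=x_i^2\ (1\le i\le k)\}.$$

Write $y=(w,t)\in R^k\times R^k$. For a constant $\theta\in(\frac12,1)$, the lower level problem is

$$
\begin{aligned}
\min\ \ &\tfrac12\|t\|^2\\
\text{s.t. }\ &(w_i-\theta x_i)^2+2\theta w_{i+1}\le(1+\theta^2)x_{i+1}+t_i, &&1\le i<k,\\
&(w_i+\theta x_i)^2-2\theta w_{i+1}\le(1+\theta^2)x_{i+1}+t_i, &&1\le i<k,\\
&w_k^2\le\theta x_{k+1}+t_k,\\
&t_i\le1, &&1\le i\le k .
\end{aligned}\tag{6}
$$

For $x\in X$, the $i$th pair of constraints is equivalent to

$$w_i^2+2\theta|w_{i+1}-x_iw_i|\le x_i^2+t_i .$$

In particular, $w_i^2\le x_i^2+t_i$ for all $i\le k$, and $\mathrm{Gr}\,U$ is compact. The point $w=0$, $t=(\frac12,\dots,\frac12)$ is a Slater point for every $x$. Since $y=0$ is feasible, $W=\frac12\|t\|^2$ and $S(x)$ consists of the feasible points with $t=0$.

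THEOREM 4.1. *For every $k\ge2$ there is $\theta\in(\frac12,1)$ such that* (6) *has the following properties.*

(1) *The function $\sqrt K$ is a uniform parametric error bound. Hence it is exact for every $f$ satisfying* (A3).

(2) *One has $E_G=E_W=2^{k+1}$, and $N_G=N_W=2^{k+1}$ for some linear $f$.*

(3) *For each fixed $x\in X$, one has $d_{S(x)}(y)^4\le C_xW(x,y)$ on $U(x)$, with $C_x$ depending on $x$.*

For $x_1>0$, introduce the scaled variables $\eta_i=w_i/x_i$ and $\tau_i=t_i/x_{i+1}$. The constraints involving $w$ become

$$\eta_i^2+2\theta|\eta_{i+1}-\eta_i|\le1+\tau_i\quad(i<k),\qquad \eta_k^2\le\theta+\tau_k. \tag{7}$$

When $\tau=0$, only the last constraint excludes $\eta=(1,\dots,1)$. Relaxing it costs the follower very little and lets $w_1$ move by a fixed fraction of $x_1$. The main work is to show that the stationarity equation rules out all movements of this kind.

*Proof of Theorem* 4.1. Consider the map

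$$\chi(s)=s+\frac{1+\kappa-s^2}{2\theta},$$

which is increasing on $(-\infty,\theta]$. For $\theta=1$ and $\kappa=0$ it equals $1-(1-s)^2/2$ and maps $[0,1)$ into itself. By continuity we can choose first $\theta\in(\frac12,1)$ and then $\kappa>0$ so that

$$\chi^h(0)\le\theta\quad(0\le h\le k),\qquad 3^k\kappa\le\sqrt\theta-\theta, \tag{8}$$

where $\chi^h$ is the $h$th iterate.

(1) Since $K\ge\frac12\|t\|^2$, it suffices to prove

$$d_{S(x)}(y)\le C\|t\|\qquad\text{whenever }K(x,y)<\infty. \tag{9}$$

At such a point there are nonnegative multipliers satisfying the stationarity equation. Denote those of the $i$th pair by $u_i^+,u_i^-$, and that of the constraint on $w_k^2$ by $b_k$. For $i<k$ put $b_i=u_i^++u_i^-$ and $\delta_i=u_i^+-u_i^-$, and let $\delta_0=\delta_k=0$. Stationarity in $t_i$ and $w_i$ gives

$$b_i\ge t_i,\qquad b_iw_i=\theta(x_i\delta_i-\delta_{i-1}),\qquad 1\le i\le k, \tag{10}$$

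and clearly $|\delta_i|\le b_i$. We shall also use the following direct consequence of (6):

$$2\theta|w_{i+1}|\le(1+\theta^2)x_{i+1}+t_i,\qquad 1\le i<k. \tag{11}$$

Suppose that $x=0$. Then $b_1w_1=0$ and $w_1^2\le t_1\le b_1$, so $w_1=0$. Now (11) gives $\|w\|\le C\|t\|$, and (9) follows.

Suppose from now on that $x_1>0$, and put $a_i=b_ix_{i+1}\ge0$. Multiply the equation in (10) by $x_i$ and sum. The right-hand sides telescope, so $\sum_{j\le i}a_j\eta_j=\theta x_{i+1}\delta_i$. Hence

$$\Big|\sum_{j\le i}a_j\eta_j\Big|\le\theta a_i,\qquad\text{and}\qquad \tau_i>0\ \Longrightarrow\ a_i>0 . \tag{12}$$

Let $\ell$ be the least index with $\tau_\ell>\kappa$, and let $\ell=k$ if there is none. We claim that

$$|\eta_i|\le\theta\qquad\text{if } i\le\ell\text{ and }a_j>0\text{ for some }j\le i. \tag{13}$$

Conditions (7) and (12) are unchanged when $\eta$ is replaced by $-\eta$, so it is enough to prove $\eta_i\le\theta$. By (7), $\eta_{h+1}\le\chi(\eta_h)$ for $h<\ell$. If $\eta_j\le0$ for some $j\le i$, then monotonicity of $\chi$ and (8) give $\eta_i\le\chi^{i-j}(0)\le\theta$. Otherwise $\eta_1,\dots,\eta_i$ are positive. The sum in (12) is then positive, which forces $a_i>0$. Since $a_i\eta_i\le\sum_{j\le i}a_j\eta_j\le\theta a_i$, the claim follows.

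If $a_1=\dots=a_\ell=0$, then (12) shows that $\ell=k$ and $t\le0$. In that case $(w,0)\in S(x)$, and (9) holds. In the remaining case, (13) gives $|\eta_\ell|\le\theta$. Also $|\eta_i|\le1$ for every $i\le\ell$: this follows from (13) if $\tau_i>0$ and from (7) otherwise.

We now construct a nearby solution. Put $\tilde\eta_1=\eta_1$. For $i<\ell$, let $\tilde\eta_{i+1}$ be the point nearest to $\eta_{i+1}$ in the interval

$$\{s:2\theta|s-\tilde\eta_i|\le1-\tilde\eta_i^2\}.$$

This point lies between $\tilde\eta_i$ and $\eta_{i+1}$. By induction, all these points belong to $[-1,1]$ and the intervals are nonempty. The errors $e_i=|\tilde\eta_i-\eta_i|$ satisfy $e_1=0$ and, by (7),

$$e_{i+1}\le e_i+\frac{|\tilde\eta_i^2-\eta_i^2|+(\tau_i)_+}{2\theta}\le3e_i+(\tau_i)_+,\qquad i<\ell. \tag{14}$$

Thus $e_\ell\le3^k\kappa$, and (8) gives $|\tilde\eta_\ell|\le\sqrt\theta$. Set $\tilde\eta_i=\tilde\eta_\ell$ for $i>\ell$. Then $\tilde\eta$ satisfies (7) with $\tau=0$. With $\tilde w_i=x_i\tilde\eta_i$, we therefore have $(\tilde w,0)\in S(x)$.

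Multiplying (14) by $x_{i+1}\le x_i$ yields

$$|\tilde w_{i+1}-w_{i+1}|\le3|\tilde w_i-w_i|+|t_i|,\qquad i<\ell.$$

Hence $|\tilde w_i-w_i|\le C\|t\|$ for $i\le\ell$. If $\ell<i\le k$, then $x_i\le x_{\ell+1}<t_\ell/\kappa$. This bounds $|\tilde w_i|$ by $C\|t\|$, and (11) does the same for $|w_i|$. We have proved (9).

(2) Let $\rho$ be the maximum of $\eta_1$ on the nonempty compact set defined by (7) with $\tau=0$. In this set $\eta_1\le1$, and $\eta_1=1$ would force $\eta_2=\dots=\eta_k=1$, contrary to $\eta_k^2\le\theta$. Thus $\rho<1$. The linear objective $f=\rho x_1-w_1$ has $f^*=0$.

For $x_1>0$, consider the feasible point

$$w=(x_1,\dots,x_k),\qquad t=(0,\dots,0,(1-\theta)x_{k+1}).$$

Here $f^*-f=(1-\rho)x_1$. Every $(w',t')\in U(x)$ has $t_k'\ge-\theta x_{k+1}$, so

$$G(x,y)\le t_k(t_k+\theta x_{k+1})=(1-\theta)x_1^{2^{k+1}} .$$

Letting $x_1\downarrow0$ gives $N_G\ge2^{k+1}$.

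For the upper bound, let $(x,y)\in\mathrm{Gr}\,U$ be arbitrary. Then

$$\|w\|\le C(x_1+\|t\|^{1/2}). \tag{15}$$

If $x_1>0$, put $\bar\tau=\|t\|/x_{k+1}\ge\max_i\tau_i$. The constraints (7) with $\tau=0$ are convex. They are violated by at most $\bar\tau$ at $\eta$ and have slack at least $\theta$ at the origin. They therefore hold at $\theta\eta/(\theta+\bar\tau)$, and

$$d_{S(x)}(y)\le\|t\|+2\min\{1,\bar\tau\}\|w\|. \tag{16}$$

Since $\min\{1,\bar\tau\}x_1\le\bar\tau^{1/2^k}x_1=\|t\|^{1/2^k}$, (15) and (16) give $d_{S(x)}(y)\le C\|t\|^{1/2^k}$. For $x=0$ this follows from (15) alone. Hence $E_W\le2^{k+1}$. Both $N_W$ and $E_G$ lie between $N_G$ and $E_W$, so all four orders are equal.

(3) Use (16) when $x_1>0$ and (15) when $x=0$. □

The advantage of the KKT formulation in this example depends on how $U(x)$ is described.

COROLLARY 4.2. *Add the bounds $-2\le y_j\le2$, $1\le j\le2k$, to the problem in Theorem* 4.1. *None of them is active anywhere on $\mathrm{Gr}\,U$. Nevertheless, for the linear objective of that theorem, they raise $N_K$ from at most $2$ to at least $2^{k+1}-1$.*

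*Proof.* Feasible points satisfy $|t_i|\le1$ and $|w_i|\le\sqrt2$. The bounds leave $W$ unchanged and make (B) hold. Proposition 3.1(2) then gives $2^{k+1}=N_W\le N_K+1$. □

## 5. A dimension-free bound for polynomial lower level problems.

In Theorem 4.1 the set $X$ is infinite and $S$ is multivalued. The next theorem, which does not assume (B), shows that both features are needed.

THEOREM 5.1. *In the convex case, suppose that $g(x,y)=g_0(x,y)+\langle a(x),y\rangle$, where $a$ is continuous, and that $g_0,c_1,\dots,c_d$ are convex polynomials on $R^{n+m}$ of degree at most $D$, $D\ge1$. Suppose also that every $S(x)$ is a singleton or that $X$ is finite. If $p\ge1$ and $K^{1/p}$ is a uniform parametric error bound, then so are $W^{1/(Dp)}$ and $G^{1/(Dp)}$.*

The difficulty is that $K$ may be infinite at most feasible points, where the hypothesis says nothing. We apply it only on the central path and transfer the information through the constraint slacks. Central paths have been used in a related way to study error bounds in semidefinite programming [14].

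Two lemmas are needed. The first is a standard property of the logarithmic barrier [5].

LEMMA 5.2. *In the convex case, for each $x\in X$ and $\epsilon>0$ there is $\bar y\in U(x)$ such that $K(x,\bar y)\le d\epsilon$ and*

$$|c_i(x,y)|\le(d+1)|c_i(x,\bar y)|,\qquad 1\le i\le d,$$

*for every $y\in U(x)$ with $W(x,y)\le\epsilon$.*

*Proof.* By (A1), the function $g(x,\cdot)-\epsilon\sum_i\log(-c_i(x,\cdot))$ has a strictly feasible minimizer $\bar y$. The multipliers $u_i=\epsilon/|c_i(x,\bar y)|$ satisfy the stationarity equation at $\bar y$, so $K(x,\bar y)\le d\epsilon$. The Lagrangian with these multipliers is convex and is therefore minimized at $\bar y$. Thus

$$g(x,y)-\sum_iu_i|c_i(x,y)|\ge g(x,\bar y)-d\epsilon\ge V(x)-d\epsilon .$$

It follows that $u_i|c_i(x,y)|\le(d+1)\epsilon$ for each $i$. □

Let $q$ be a finite convex function on a Euclidean space. If $q$ is affine on one line, then it is affine with the same slope on every parallel line [13, Theorem 8.8]. The directions of such lines, together with zero, form a subspace $A(q)$. Those of slope zero form a subspace $L(q)$. The second lemma is a simple form of the error bounds known for one convex polynomial; see [16].

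LEMMA 5.3. *Let $q$ be a convex polynomial of degree at most $D$. For $z$ and $h$ in a fixed bounded set,*

$$d_{L(q)}(h)^D\le C\max_{0\le t\le1}|q(z+th)-q(z)|, \tag{17}$$

$$d_{A(q)}(h)^D\le C\big(q(z+h)-q(z)-\langle\nabla q(z),h\rangle\big). \tag{18}$$

*Proof.* For (17), we may suppose that $h\notin L(q)$. Write $h=h_0+\rho e$, where $h_0\in L(q)$, $\rho>0$, and $e$ is a unit vector orthogonal to $L(q)$. Then

$$q(z+th)-q(z)=q(z+t\rho e)-q(z)=\sum_{j=1}^Dq_j(z,e)\rho^jt^j$$

with continuous coefficients $q_j$. They cannot all vanish, because $e\notin L(q)$. By compactness, $\sum_j|q_j(z,e)|$ is bounded away from zero. Since $\rho$ is bounded, $\rho^D\le C\sum_j|q_j(z,e)|\rho^j$. Equivalence of norms on the univariate polynomials of degree at most $D$ now gives (17).

For (18), decompose $h$ with respect to $A(q)$ and apply the same argument to $q(z+th)-q(z)-t\langle\nabla q(z),h\rangle$. The sum now starts at $j=2$. This function of $t$ is nonnegative and nondecreasing on $[0,1]$, so its maximum is its value at $t=1$. □

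*Proof of Theorem* 5.1. For each $x$, fix a point $s$ in the relative interior of $S(x)$, and put $I=\{i:c_i(x,s)=0\}$. For $i\in I$, the convex function $c_i(x,\cdot)$ attains its maximum over $S(x)$ at a relative interior point. Hence it vanishes on all of $S(x)$.

Let $y\in U(x)$ have $\epsilon=W(x,y)>0$, and take $\bar y$ from Lemma 5.2. The assumed error bound gives

$$|c_i(x,\bar y)|\le Cd_{S(x)}(\bar y)\le C\epsilon^{1/p},\qquad i\in I.$$

On the segment from $s$ to $y$ we have $W\le\epsilon$. By Lemma 5.2, $|c_i|\le C\epsilon^{1/p}$ along this whole segment for $i\in I$. Put $h=(0,y-s)\in R^{n+m}$. Then (17) gives

$$d_{L(c_i)}(h)^D\le C\epsilon^{1/p},\qquad i\in I. \tag{19}$$

Next, $\langle\nabla_yg(x,s),y-s\rangle\ge0$ by optimality, and $g-g_0$ is linear in $y$. Applying (18) to $g_0$ at $(x,s)$, we obtain

$$d_{A(g_0)}(h)^D\le C\epsilon\le C'\epsilon^{1/p}, \tag{20}$$

since $p\ge1$ and $\epsilon$ is bounded.

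The function

$$z\mapsto d_{A(g_0)}((0,z))+\sum_{i\in I}d_{L(c_i)}((0,z))$$

is a seminorm on $R^m$. It dominates a positive multiple of the distance to its kernel $Z_I$. It depends on $x$ only through $I$, and there are finitely many index sets. Thus (19) and (20) imply, uniformly in $x$,

$$d_{s+Z_I}(y)\le C\epsilon^{1/(Dp)}. \tag{21}$$

On $s+Z_I$, the constraints indexed by $I$ vanish and $g(x,\cdot)$ is affine. All points of this affine space near $s$ are feasible. Since $s$ is optimal, $g(x,\cdot)$ is constant on $s+Z_I$, and so

$$(s+Z_I)\cap U(x)\subset S(x).$$

If every $S(x)$ is a singleton, it follows that $Z_I=\{0\}$, and (21) is the required bound for $W$.

Suppose instead that $X$ is finite, so that constants may depend on $x$. Let $y'$ be the projection of $y$ on $s+Z_I$. For $i\notin I$ we have $c_i(x,y')\le C\epsilon^{1/(Dp)}$ by (21), while $c_i(x,s)<0$. Moving $y'$ toward $s$ by a fraction at most $C\epsilon^{1/(Dp)}$ therefore produces a feasible point of $s+Z_I$. This point belongs to $S(x)$, and the bound for $W$ follows again. The bound for $G$ follows from $W\le G$. □

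The next example shows that the factor $D$ cannot be reduced. It also shows that Theorem 5.1 has no analogue for the penalty orders of a single objective. The constraints form the familiar chain of powers [2, 15].

*Example* 5.4. Let $X$ be a point, let $D\ge2$ be even, and let $m\ge2$. Take $f=-y_1$ and the lower level problem

$$\min\ y_m^D\qquad\text{s.t. }\ y_i^D\le y_{i+1}\ \ (1\le i<m),\quad y_m\le1 .$$

Then $S=\{0\}$, $G=DW$, and $W\ge|y_i|^{D^{m-i+1}}$ for every $i$. The points $y_i=\xi^{D^{i-1}}$ with $\xi\downarrow0$ show that

$$N_G=N_W=E_G=E_W=D^m .$$

The stationarity equations are

$$u_1y_1^{D-1}=0,\qquad u_{i-1}=Du_iy_i^{D-1}\ \ (1<i<m),\qquad u_{m-1}=Dy_m^{D-1}+u_m .$$

If $y_1\ne0$, then $y_2,\dots,y_m$ are positive. Hence $u_{m-1},\dots,u_1$ are positive, contradicting the first equation. Thus $K<\infty$ forces $y_1=0$. Consequently $N_K=0$ and, since $K\ge W$, also $E_K\le D^{m-1}$. Theorem 5.1 then gives $E_K=D^{m-1}$, so $E_W=DE_K$.

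The hypothesis on how $g$ depends on $x$ cannot be dropped either, even when the data are quadratic in $y$ and solutions are unique.

*Example* 5.5. Let $X=[0,1]$, let $j$ be a positive integer, and consider

$$\min\ y_2+x^jy_1^2\qquad\text{s.t. }\ 0\le y_2\le1,\quad y_1^2\le y_2+x .$$

Here $S(x)=\{0\}$ for every $x$. If $x>0$, stationarity in $y_1$ forces $y_1=0$. If $x=0$, feasibility gives $y_1^2\le y_2$. Hence $\|y\|^2\le2y_2\le2K$ wherever $K$ is finite, and $E_K\le2$.

For $x>0$, every $z\in U(x)$ satisfies $-z_1\le\sqrt x+z_2/(2\sqrt x)$. At $y=(\sqrt x,0)$ we therefore have

$$G=\max_{z\in U(x)}\{2x^j\sqrt x(\sqrt x-z_1)-z_2\}\le4x^{j+1}.$$

Thus $E_G\ge2j+2$.

Theorems 4.1 and 5.1 both allow $X$ to be nonconvex, and the construction in section 4 uses this freedom. We do not know whether a separation like that of Theorem 4.1 is possible for jointly convex quadratic data when $X$ is a polytope.
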